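\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The optimal cost of drawing many Gaussian samples\\ from a positive trace-class operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $s$ independent samples from $N(0,\A)$ can be generated with $m$ queries to a positive trace-class operator $\A$. A query is an exact product of $\A$ with a vector or with white noise, and accuracy is the mean squared Wasserstein error per sample. Let $R_0\ge R_1\ge\cdots\ge 0$ be arbitrary. Over all operators whose best rank-$k$ approximations have trace-norm error at most $R_k$, the minimax error is
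\[
  \inf_{n\ge m}\Big(R_n+\frac{n\min\{s,m\}^2}{m^3}\,R_m\Big),
\]
up to absolute constant factors in the error and in $m$. The lower bound holds for all adaptive randomized algorithms. The upper bound is attained for every $R$ by a single algorithm, which combines Nystr\"om deflation with the Lanczos method. For eigenvalues bounded by $j^{-\beta}$ with $\beta>1$, matching the accuracy of an $n$-term Karhunen--Lo\`eve expansion on $s\le n$ samples takes $\Theta(n^{\beta/(\beta+2)}s^{2/(\beta+2)})$ queries. The lower bound is proved by hiding the eigenvalues of a small Wishart matrix among many decoys.
\end{abstract}

\section{Introduction}

Samples from a Gaussian measure $N(0,\A)$ are needed in spatial statistics, uncertainty quantification and Bayesian inversion, often when the covariance $\A$ is known only through its action on vectors. They have recently entered trace estimation as well. The idealized infHutch++ algorithm of Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Oli\'c~\cite{BGKO} estimates $\tr(\A)$ from one batch of samples from $N(0,\A^2)$ and one batch from $N(0,\A)$. These authors point out that such samples are usually unavailable, and they pass to truncated estimators. The two batches are of a different nature. A sample from $N(0,\A^2)$ is the image of white noise under $\A$ and costs one product after discretization. A sample from $N(0,\A)$ involves a square root of $\A$. We ask what the second batch costs.

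There are two classical ways to produce it. The first truncates the Karhunen--Lo\`eve (KL) expansion after $k$ terms. Its squared Wasserstein error is
\[
  t_k(\A):=\sum_{j>k}\lambda_j ,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\A$. The expansion may converge slowly, but it can be reused for any number of samples. The second applies a Krylov method to approximate the square root, and its cost is incurred again for each sample.

\paragraph{Contributions.}
We find the optimal trade-off between the number $m$ of queries, the number $s$ of samples and the Wasserstein error, with no assumption on the decay of the spectrum. A query returns either a product $\A x$ or a fresh sample from $N(0,\A^2)$. In finite dimensions, both are ordinary matrix--vector products. We assume exact arithmetic and count only queries.

For a nonincreasing nonnegative sequence $R=(R_k)_{k\ge0}$, let $\Err_{m,s}(R)$ be the minimax squared error per sample over all $\A$ that satisfy $t_k(\A)\le R_k$ for every $k$. Set
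\begin{equation}\label{eq:F}
  F_{k,s}(R):=\inf_{n\ge k}\Big(R_n+\frac{n\min\{s,k\}^2}{k^3}\,R_k\Big).
\end{equation}
Theorem~\ref{thm:main} provides absolute constants $c,C$ such that
\begin{equation}\label{eq:intro}
  c\,F_{Cm,s}(R)\;\le\;\Err_{m,s}(R)\;\le\;6\,F_{\lfloor m/16\rfloor,s}(R)
\end{equation}
for all $R$, all $s\ge1$ and all $m\ge16$. On $\R^N$ we use the convention $R_N=0$. The algorithm behind the upper bound does not use $R$. Taking $R_k=t_k(\A)$, its guarantee for any given $\A$ is therefore optimal, up to constants, over the operators that have low-rank approximations at least as good as those of $\A$.

Formula~\eqref{eq:intro} describes how much work can be shared between samples. For eigenvalues bounded by $j^{-2}$, which is the decay of Brownian motion, $s$ samples with root mean square error $\eps$ cost $\Theta(\min\{\sqrt s/\eps,\,\eps^{-2}\})$ queries. Separate Lanczos runs guarantee this accuracy with order $s/\eps$ queries, and the KL expansion needs order $\eps^{-2}$ terms.

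Most of the work is in the lower bound. We first show that $m$ products do not suffice to sample accurately along the lowest eigenvectors of a Wishart matrix of size $O(m)$. This forces errors in only about $s$ directions, which is far too few. We then surround the eigenvalues of this matrix with decoys. A sampler cannot tell which eigenvalues belong to the Wishart matrix, so it makes comparable errors along the decoys.

\paragraph{Related work.}
Krylov samplers are studied in~\cite{ChowSaad,Pleiss,Simpson}. Chen, Huber, Lin and Zaid~\cite{CHLZ} show that a block Lanczos method shares deflation between several samples. The bounds in these works involve condition numbers, which are infinite for trace-class operators of infinite rank. In Hilbert spaces, Persson, Boull\'e and Kressner~\cite{PBK} sample from a Nystr\"om approximation, whose accuracy is limited by the KL error. Samples from $N(0,\A^2)$ are the primitive of the operator randomized SVD in~\cite{KPU}; see also~\cite{LDW}.

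Our upper bound is assembled from known ingredients. These are the splitting used in Hutch++~\cite{MMMW}, the randomized range finder~\cite{HMT}, and the comparison of Lanczos approximations with conjugate gradients~\cite{FGS,vdE}. For one sample and polynomial decay, the resulting exponent is the one known for conjugate gradients. Velikanov and Yarotsky~\cite{VY} show that it is sharp for that method and review its history.

The closest lower bounds are due to Chewi et al.~\cite{Chewi} and to Zhou and Suzuki~\cite{ZS}. They concern one sample, total variation distance, and products with a precision matrix of given condition number. Derezi\'nski, Epperly and Meyer~\cite{DEM} extend the block Krylov reduction of~\cite{Chewi} to general matrix functions. That reduction replaces $m$ adaptive products by order $m^2$ nonadaptive ones, so it says nothing about matrices of rank below that order; see~\cite[Section~4.4]{ZS}. Our hard instances must be allowed to have rank as small as a constant times $m$. We use the hidden Wishart lemma of Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW}. To our knowledge, the decoy argument and the bound~\eqref{eq:intro} are new.

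\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} defines the model and collects facts on random matrices. Section~\ref{sec:upper} presents the sampler, and Section~\ref{sec:lower} proves that it is optimal. Section~\ref{sec:examples} evaluates the result for two classes of covariances.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants stay fixed.

\subsection{Gaussian measures and samplers}

Let $\HH$ be a real separable Hilbert space. Let $\A=\sum_j\lambda_j\langle u_j,\cdot\rangle u_j$ be positive and trace class, with orthonormal $u_j$. For independent standard normal variables $\omega_j$, the series
\begin{equation}\label{eq:KL}
  \xi=\sum_j\sqrt{\lambda_j}\,\omega_ju_j,\qquad y=\A^{1/2}\xi=\sum_j\lambda_j\omega_ju_j
\end{equation}
have distributions $N(0,\A)$ and $N(0,\A^2)$.

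An \emph{$(m,s)$-sampler} is a measurable randomized algorithm that makes at most $m$ adaptive queries and returns $X=(x_1,\dots,x_s)\in\HH^s$. A query is either a product $\A x$ with a chosen $x\in\HH$ or a fresh sample from $N(0,\A^2)$. The error of the sampler is defined by
\[
  \err^2(\A):=\inf\ \frac1s\sum_{i=1}^s\E\|x_i-\xi_i\|^2,
\]
where the infimum is over all couplings of $X$ with \emph{independent} $\xi_1,\dots,\xi_s\sim N(0,\A)$. Thus $s\cdot\err^2(\A)$ is the squared $2$-Wasserstein distance between the law of $X$ and $N(0,\A)^{\otimes s}$.

A \emph{profile} is a sequence $R_0\ge R_1\ge\cdots\ge0$. If $\dim\HH=N<\infty$, we also require $R_N=0$. We define
\[
  \mathcal C(R):=\{\A:\ t_k(\A)\le R_k\text{ for all }k\ge0\},\qquad
  \Err_{m,s}(R):=\inf_{(m,s)\text{-samplers}}\ \sup_{\A\in\mathcal C(R)}\err^2(\A).
\]
The quantity $\Err_{m,s}(R)$ is nondecreasing in $s$, because keeping a uniformly random subset of the outputs does not increase the error per sample.

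\subsection{Gaussian and Wishart matrices}

The lower bound uses complex matrices, whose eigenvalue distributions have a convenient form. A \emph{standard Gaussian} matrix will have independent complex normal entries with $\E|g|^2=1$. Let $G$ be such a matrix of size $a\times b$, and let $M$ be fixed. Each of the following holds with probability at least $0.999$:
\begin{gather}
  \|MG\|\le C\big(\|M\|_F+\sqrt b\,\|M\|\big);\label{eq:chevet}\\
  \text{if }a\ge Cb,\text{ all singular values of }G\text{ lie in }[\sqrt a/2,\,2\sqrt a].\label{eq:tall}
\end{gather}
These follow from \cite[Proposition~10.1]{HMT} and \cite[Theorem~4.6.1]{Vershynin}, applied to the real and imaginary parts.

We write $W\sim\W(k,\nu)$ if $W=B^*B$ with $B$ standard Gaussian of size $(k+\nu)\times k$. This distribution is unitarily invariant, and $\E\tr(W^{-1})=k/\nu$ for $\nu\ge1$.

An algorithm that multiplies vectors by $W$ may be assumed to use orthonormal queries. Its \emph{transcript} consists of its random seed, which is independent of $W$, together with its queries and their answers. The following lemma is the complex rectangular version of the hidden Wishart lemma from~\cite{BHSW}.

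\begin{lemma}\label{lem:hidden}
Let $W\sim\W(k,\nu)$, and let $U$ contain $m<k$ adaptive orthonormal queries. Complete $U$ to a unitary matrix $[U\ U_\perp]$ that depends only on the transcript. Then $\widetilde W:=(U_\perp^*W^{-1}U_\perp)^{-1}$ has distribution $\W(k-m,\nu)$ and is independent of the transcript.
\end{lemma}
\begin{proof}
The matrix $\widetilde W$ is the Schur complement of $U^*WU$. For $m=1$, we condition on the seed and rotate the query to $e_1$. Write $B=[b_1\ B_2]$. The answer is a function of $b_1$ and $b_1^*B_2$, whereas $\widetilde W=B_2^*(I-b_1b_1^*/\|b_1\|^2)B_2$. Given $b_1$, these involve orthogonal, hence independent, components of the columns of $B_2$. This proves the case $m=1$. Given the transcript, any further query is equivalent to a query to $\widetilde W$. Since Schur complements are nested, induction completes the proof.
\end{proof}

In particular, $(V^*W^{-1}V)^{-1}\sim\W(d,\nu)$ for every fixed $V$ with $d$ orthonormal columns.

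\section{Operator sampling}\label{sec:upper}

We first analyze a Lanczos sampler that starts from a sample of $N(0,\A^2)$. We then add a deflation step that is shared by all samples.

\subsection{The Lanczos sampler}

Let $\xi$ and $y$ be as in~\eqref{eq:KL}; only $y$ is observed. For $q\ge1$, let the columns of $V$ be an orthonormal basis of $\mathcal K=\operatorname{span}\{y,\A y,\dots,\A^{q-1}y\}$. The matrix $T=V^*\A V$ is positive definite because $\mathcal K\perp\ker\A$. With $q$ products we can compute
\[
  \mathrm{Lan}_q(\A,y):=VT^{-1/2}V^*y .
\]
We set $\mathrm{Lan}_q(\A,y)=0$ if $q=0$ or $y=0$.

\begin{lemma}\label{lem:lanczos}
For all integers $q,n\ge0$,
\[
  \E\|\xi-\mathrm{Lan}_q(\A,y)\|^2\le t_n(\A)+\frac{n\|\A\|}{(2q+1)^2}.
\]
\end{lemma}
\begin{proof}
The cases $q=0$ and $\A=0$ are clear. Put $x=\mathrm{Lan}_q(\A,y)$. If $\dim\mathcal K<q$, then $\mathcal K$ is invariant and $x=\xi$. Otherwise $T$ has distinct eigenvalues $\theta_1,\dots,\theta_q>0$, and $x=p(\A)y$, where $p$ is the polynomial of degree less than $q$ that interpolates $t^{-1/2}$ at these points.

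Let $r(t)=\prod_i(1-t/\theta_i)$. For $u>0$, the interpolation error of $t\mapsto(t+u)^{-1}$ is $r(t)/((t+u)r(-u))$. From $t^{-1/2}=\pi^{-1}\int_0^\infty u^{-1/2}(t+u)^{-1}du$ we obtain
\[
  t^{-1/2}-p(t)=\frac{r(t)}\pi\int_0^\infty\frac{du}{\sqrt u\,(t+u)\,r(-u)} .
\]
As $r(-u)\ge1$, this gives $|1-\sqrt t\,p(t)|\le|r(t)|$ for $t>0$. Hence $\|\xi-x\|\le\|r(\A)\xi\|$.

We have $V^*r(\A)y=r(T)V^*y=0$, which says that $r(\A)\xi$ is orthogonal to $\A\xi,\dots,\A^q\xi$. Therefore $r$ minimizes $\|r(\A)\xi\|$ among polynomials of degree at most $q$ with $r(0)=1$. One such polynomial is defined by
\[
  r_q(t)=\frac{\sin((2q+1)\phi)}{(2q+1)\sin\phi},\qquad t=\|\A\|\sin^2\phi .
\]
It satisfies $t\,r_q(t)^2\le\min\{t,\|\A\|/(2q+1)^2\}$ on $[0,\|\A\|]$. The claim follows from $\E\|r_q(\A)\xi\|^2=\sum_j\lambda_jr_q(\lambda_j)^2$.
\end{proof}

\subsection{The deflated sampler}

Let $Q$ have finitely many orthonormal columns, all orthogonal to $\ker\A$. Define
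\[
  L=\A Q(Q^*\A Q)^{-1/2},\qquad \Delta=\A-LL^*,\qquad \mathcal M=I-\A Q(Q^*\A Q)^{-1}Q^* .
\]
Here $LL^*$ is the Nystr\"om approximation of $\A$. We have $0\le\Delta\le\A$, $\Delta Q=0$ and $\Delta=\mathcal M\A$. Once $\A Q$ is known, applying $\mathcal M$ turns either kind of query to $\A$ into the same kind of query to $\Delta$. Algorithm~\ref{alg} samples the low-rank part exactly and uses the Lanczos sampler for $\Delta$.

\begin{algorithm}[ht]
\caption{Deflated Lanczos sampler}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Query access to $\A$; integers $k,s\ge1$
\State \textbf{Output:} $s$ approximate samples from $N(0,\A)$
\State Draw $4k$ samples from $N(0,\A^2)$ and let $Q$ be an orthonormal basis of their span.
\State Compute $\A Q$ and set $q=\max\{0,\lfloor8k/s\rfloor-1\}$.
\For{$i=1,\dots,s$}
\State If $q=0$, set $x_i'=0$. Otherwise draw $y_i\sim N(0,\A^2)$ and set $x_i'=\mathrm{Lan}_q(\Delta,\mathcal My_i)$.
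\State Draw a real standard normal vector $g_i$ and set $x_i=Lg_i+x_i'$.
\EndFor
\State \textbf{Return} $x_1,\dots,x_s$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:deflate}
In Algorithm~\ref{alg}, $\E\|\Delta\|\le6\,t_k(\A)/k$.
\end{lemma}
\begin{proof}
Since $\Delta Q=0$ and $0\le\Delta\le\A$, we have $\|\Delta\|\le\|(I-QQ^*)\A\|$. With target rank $2k$ and oversampling $2k$, \cite[Theorem~10.6]{HMT} gives
\begin{equation}\label{eq:hmt}
  \E\|(I-QQ^*)\A\|\le(1+\sqrt2)\lambda_{2k+1}+\frac e{\sqrt k}\Big(\sum_{j>2k}\lambda_j^2\Big)^{1/2}.
\end{equation}
This matrix result extends to operators as follows. Collect the coefficients $\omega_j$ of the $4k$ samples in a matrix, with rows $j\le2k$ forming $\Omega_1$ and the others forming $\Omega_2$. Let $S$ contain the samples, and put $U_1=[u_1,\dots,u_{2k}]$ and $\Lambda_2=\diag(\lambda_j)_{j>2k}$. Then
\[
  \|(I-QQ^*)\A\|\le\|\A-S\Omega_1^\dagger U_1^*\|\le\lambda_{2k+1}+\|\Lambda_2\Omega_2\Omega_1^\dagger\| .
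\]
The estimate of the last term in \cite[Propositions~10.1 and~10.2]{HMT} applies to any finite number of rows, and monotone convergence yields~\eqref{eq:hmt}.

Finally, $\lambda_{2k+1}\le t_k(\A)/k$, hence $\sum_{j>2k}\lambda_j^2\le t_k(\A)^2/k$, and $1+\sqrt2+e<6$.
\end{proof}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg} makes at most $16k$ queries. For every positive trace-class $\A$ and every $n\ge0$, it satisfies
\[
  \err^2(\A)\le t_n(\A)+\frac{6n\min\{s,k\}^2}{k^3}\,t_k(\A).
\]
\end{thm}
\begin{proof}
The deflation and the loop each use at most $8k$ queries. Condition on $Q$. As in~\eqref{eq:KL}, write $\mathcal My_i=\Delta^{1/2}\xi_i'$ with independent $\xi_i'\sim N(0,\Delta)$; if $q=0$, draw the $\xi_i'$ afresh. The vectors $\xi_i=Lg_i+\xi_i'$ are independent with distribution $N(0,\A)$. This holds for every $Q$, so it also holds unconditionally.

Lemma~\ref{lem:lanczos} and $t_n(\Delta)\le t_n(\A)$ give
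\[
  \E\|x_i-\xi_i\|^2\le t_n(\A)+\frac{n\,\E\|\Delta\|}{(2q+1)^2}.
\]
It remains to use Lemma~\ref{lem:deflate} and $2q+1\ge k/\min\{s,k\}$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Unless stated otherwise, in this section
\[
  W\sim\W(k,\nu),\qquad \nu=2s\le k,\qquad \sigma_*:=\frac{s}{5\sqrt k}.
\]
We write $\sigma_1^2,\dots,\sigma_k^2$ for the eigenvalues of $W$ in uniformly random order.

\subsection{Local regularity of the Wishart spectrum}

A decoy can imitate $\sigma_i$ if, given the other eigenvalues, $\sigma_i$ is nearly uniform on a short interval. We show that this holds for all but a few indices.

By~\eqref{eq:chevet}, there is a constant $C_1\ge1$ such that $\max_i\sigma_i\le C_1\sqrt k$ with probability at least $0.99$. For every $\ell\ge0$ with $2^\ell\sigma_*\le C_1\sqrt k$, divide $[2^\ell\sigma_*,2^{\ell+1}\sigma_*)$ into $\lceil30\,s\,2^{7\ell/4}\rceil$ intervals of equal length. We call them the \emph{cells of level $\ell$}.

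The joint density of $\sigma_1,\dots,\sigma_k$ is $\Psi^2$, where
\[
  \Psi=\frac{1}{\sqrt{k!}}\det\big[\varphi_{j-1}(\sigma_i)\big]_{i,j=1}^k,\qquad
  \varphi_j(\sigma)=\Big(\frac{2\,j!}{(j+\nu)!}\Big)^{1/2}\sigma^{\nu+1/2}e^{-\sigma^2/2}L_j^{(\nu)}(\sigma^2);
\]
see~\cite[Chapters~3 and~5]{Forrester}. The Laguerre functions $\varphi_j$ are orthonormal in $L^2(0,\infty)$. By~\cite[Section~5.1]{Szego}, they satisfy
\begin{equation}\label{eq:ode}
  -\varphi_j''+\Big(\sigma^2+\frac{\nu^2-1/4}{\sigma^2}\Big)\varphi_j=(4j+2\nu+2)\varphi_j .
\end{equation}
For $j<k$, the factor on the right is at most $6k$.

Suppose that $\sigma_i$ lies in a cell $I$, and regard $\Psi$ as a function of its $i$th argument with the others fixed. We call $i$ \emph{regular} if $\sup_I|\Psi|\le2\inf_I|\Psi|$, and \emph{irregular} otherwise.

\begin{lemma}\label{lem:cells}
Each of the following holds with probability at least $0.99$:
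\begin{enumerate}
\item[(a)] $\min_i\sigma_i\ge\sigma_*$;
\item[(b)] at most $s/3$ indices are irregular.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=\sum_{j<k}\varphi_j^2$, so that $\E\sum_if(\sigma_i)=\int f\rho$ for $f\ge0$.

(a) We use $|L_j^{(\nu)}(x)|\le\binom{j+\nu}{\nu}e^{x/2}$ for $x\ge0$ \cite[(22.14.13)]{AS}, together with $\sum_{j<k}\binom{j+\nu}\nu=\binom{k+\nu}{\nu+1}$. Since $\sigma_*^2=\nu^2/(100k)$ and $\nu\ge2$,
\[
  \int_0^{\sigma_*}\rho\le\binom{k+\nu}{\nu+1}\frac{\sigma_*^{2\nu+2}}{(\nu+1)!}
  \le\frac{(2k\sigma_*^2)^{\nu+1}}{((\nu+1)!)^2}\le\Big(\frac{e^2}{50}\Big)^{\nu+1}<0.01 .
\]

(b) By~\eqref{eq:ode}, every unit vector $\varphi$ in the span of $\varphi_0,\dots,\varphi_{k-1}$ has $\|\varphi'\|^2\le6k$. Thus $\varphi(\sigma)^2\le\int|\varphi\varphi'|\le\sqrt{6k}$. Maximizing over $\varphi$ gives $\rho\le\sqrt{6k}$. Put $h(\sigma)=\sigma^{-3/2}$. Splitting the integral at $\sigma_*$ and using $\int\sigma^{-2}\rho=k/\nu$, we get
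\[
  \int h\rho\le\sigma_*^{1/2}\frac k\nu+2\sqrt{6k}\,\sigma_*^{-1/2}\le5\sqrt k\,\sigma_*^{-1/2}.
\]
Next, multiply~\eqref{eq:ode} by $h\varphi_j$ and integrate by parts. The boundary terms vanish because $\nu\ge2$. Since $h''/2=\frac{15}8h/\sigma^2\le(\nu^2-\frac14)h/\sigma^2$, we find for $j<k$ that
\[
  \int h\,(\varphi_j')^2\le\int\Big(6kh+\frac{h''}2-\frac{\nu^2-1/4}{\sigma^2}h\Big)\varphi_j^2\le6k\int h\varphi_j^2 .
\]
Expanding the determinant and using orthonormality in the other variables now yields
\begin{equation}\label{eq:fisher}
  \sum_{i=1}^k\int h(\sigma_i)(\partial_i\Psi)^2=\sum_{j<k}\int h\,(\varphi_j')^2\le30\,k^{3/2}\sigma_*^{-1/2}.
\end{equation}

Fix all arguments of $\Psi$ except the $i$th. If $\sup_I|\Psi|>2\inf_I|\Psi|$, then $\sup_I|\Psi|\le2\int_I|\partial_i\Psi|$. By the Cauchy--Schwarz inequality, $\int_I\Psi^2\le4|I|^2\int_I(\partial_i\Psi)^2$. For $\sigma$ in a cell $I$ of level $\ell$,
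\[
  |I|^2\le\frac{\sigma_*^2\,2^{-3\ell/2}}{900s^2}\le\frac{\sigma_*^{7/2}h(\sigma)}{300s^2}.
\]
We integrate over the other arguments, sum over $I$ and $i$, and use~\eqref{eq:fisher}. The expected number of irregular indices is then at most $0.4\,(\sigma_*\sqrt k)^3/s^2<s/300$. Markov's inequality proves (b).
\end{proof}

\subsection{Sampling with a Wishart covariance}

One application of $W^{-1}$ moves a fixed subspace to the bottom of the spectrum, in the following sense.

\begin{lemma}\label{lem:rayleigh}
Let $W\sim\W(k,\nu)$ with any $\nu\ge1$. Let $\mathcal V$ be a fixed subspace of dimension $d$, where $k\ge Cd$. With probability at least $0.99$,
\[
  \|W^{1/2}w\|\le C\,\frac{\nu+d}{\sqrt k}\,\|w\|\qquad\text{for all }w\in W^{-1}\mathcal V .
\]
\end{lemma}
\begin{proof}
We may assume that $\mathcal V$ is spanned by the first $d$ coordinate vectors. Partition $B=[B_1\ B_2]$ accordingly. The elements of $W^{-1}\mathcal V$ are the vectors $w=(b,-B_2^\dagger B_1b)$ with $b\in\CC^d$. We have $Bw=(I-B_2B_2^\dagger)B_1b$, and the projector in this formula has rank $\nu+d$. Hence~\eqref{eq:chevet} gives $\|Bw\|\le C\sqrt{\nu+d}\,\|b\|$ for all $b$.

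Let $W_2=B_2^*B_2\sim\W(k-d,\nu+d)$. The matrix $G=W_2^{-1/2}B_2^*B_1$ is standard Gaussian of size $(k-d)\times d$ and is independent of $B_2$. If $V$ is an orthonormal basis of its range, then $S=(V^*W_2^{-1}V)^{-1}\sim\W(d,\nu+d)$. By~\eqref{eq:chevet} and~\eqref{eq:tall},
\[
  \|w\|^2\ge\|W_2^{-1/2}Gb\|^2\ge\frac{\|Gb\|^2}{\|S\|}\ge\frac{ck}{\nu+d}\|b\|^2 .
\]
We have used three events, each of probability at least $0.999$. Since $\|Bw\|=\|W^{1/2}w\|$, the claim follows.
\end{proof}

We can now show that samples with covariance $W$ are expensive. The conclusion holds on a large subspace of combinations of the samples, which will allow us to discard the irregular indices.

\begin{prop}\label{prop:wishart}
There are absolute constants $\eta>0$ and $C_2\in\mathbb N$, $C_2\ge2$, with the following property. Let $1\le s\le m$ and $k=C_2m$. Let $X\in\CC^{k\times s}$ be computed from $m$ adaptive products with $W$. Let $Z\in\CC^{k\times s}$ be standard Gaussian and independent of $W$, and otherwise arbitrarily coupled with the algorithm. With probability at least $0.9$, there is a subspace $\mathcal U\subset\CC^s$ of dimension greater than $2s/3$ such that
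\[
  \|W^{-1}(X-W^{1/2}Z)b\|\ge\eta\sqrt{k/s}\,\|b\|\qquad\text{for all }b\in\mathcal U .
\]
\end{prop}
\begin{proof}
We use the notation of Lemma~\ref{lem:hidden} and set
\[
  \Pi=UU^*,\qquad Y=U(U^*WU)^{-1}U^*X,\qquad D=X-WY .
\]
The matrices $Y$ and $D$ are determined by the transcript, and $\Pi Y=Y$, $\Pi D=0$.

Let $K$ be a large integer and $J=Ks$. Let $P$ project onto the eigenvectors of the $J$ smallest eigenvalues of $W$. We will choose $K$ first and then $\eta\le1$ and $C_2$; the constants $C$ below depend on none of them. For $K$ and $C_2/K$ large enough, the following statements hold together with probability at least $0.9$.
\begin{enumerate}
\item[(i)] $\min_i\sigma_i\ge\sigma_*$ and $\|W^{1/2}P\|\le CJ/\sqrt k$.
\item[(ii)] $\|W^{-1/2}Z\|\le C\sqrt{k/s}$.
\item[(iii)] All singular values of $PZ$ lie in $[\sqrt J/2,2\sqrt J]$.
\item[(iv)] $\|\Pi W^{-1/2}\|_F^2\le50m/s$.
\item[(v)] $\|W^{1/2}w\|\le C(s/\sqrt k)\,\|(I-\Pi)w\|$ for all $w$ in the range of $W^{-1}D$.
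\end{enumerate}
Indeed, (i) follows from Lemma~\ref{lem:cells}(a), Lemma~\ref{lem:rayleigh} with $d=J$, and the min--max principle. Statement (ii) follows from~\eqref{eq:chevet}, (i), and Markov's inequality for $\tr(W^{-1})$. Statement (iii) is~\eqref{eq:tall}, conditionally on $W$. For (iv), Lemma~\ref{lem:hidden} gives
\[
  \E\|\Pi W^{-1/2}\|_F^2=\E\tr(W^{-1})-\E\tr(\widetilde W^{-1})=\frac m{2s},
\]
and we apply Markov's inequality. For (v), let $w=W^{-1}Db$. Then $\widetilde w=U_\perp^*w$ equals $\widetilde W^{-1}U_\perp^*Db$, and $\|\widetilde W^{1/2}\widetilde w\|=\|W^{1/2}w\|$. Conditionally on the transcript, we apply Lemma~\ref{lem:rayleigh} to $\widetilde W$ and an $s$-dimensional subspace containing the range of $U_\perp^*D$. In total we have used seven events, each failing with probability at most $0.01$.

Assume (i)--(v), and put $\Gamma=\Pi W^{1/2}PZ$. Then
\[
  \|\Gamma\|_F\le\|\Pi W^{-1/2}\|_F\,\|WP\|\,\|PZ\|\le C\sqrt{m/s}\;J^{5/2}/k .
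\]
Fewer than $s/3$ singular values of $\Gamma$ exceed $\sqrt{3/s}\,\|\Gamma\|_F$. Let $\mathcal U$ be spanned by the right singular vectors that belong to the others.

Suppose that a unit vector $b\in\mathcal U$ violates the claim, so that $f=W^{-1}(X-W^{1/2}Z)b$ has norm less than $\eta\sqrt{k/s}$. With $y=Yb$, $w=W^{-1}Db$ and $z=Zb$, we have
\begin{equation}\label{eq:split}
  y+w=W^{-1/2}z+f .
\end{equation}
By (ii), the right-hand side has norm at most $C\sqrt{k/s}$. Since $(I-\Pi)y=0$, the same bound holds for $(I-\Pi)w$. Now (v) gives $\|W^{1/2}w\|\le C\sqrt s$. By (i), $\|w\|\le C\sqrt{k/s}$, and therefore $\|y\|\le C\sqrt{k/s}$.

Multiply~\eqref{eq:split} by $W^{1/2}$ and take the inner product with $Pz$. Using (iii) and $\Pi y=y$, we obtain
\begin{align*}
  \frac J4\le\|Pz\|^2&\le\|\Gamma b\|\,\|y\|+\|Pz\|\big(\|W^{1/2}w\|+\|W^{1/2}P\|\,\|f\|\big)\\
  &\le CJ\big(K^{3/2}C_2^{-1/2}+K^{-1/2}+\eta K^{1/2}\big).
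\end{align*}
This is a contradiction once we take $K$ large, then $\eta$ small and $C_2$ large.
\end{proof}

\subsection{Hiding the Wishart matrix}

It remains to add the decoys and to fit the resulting matrix under a given profile.

\begin{thm}\label{thm:main}
There are absolute constants $c>0$ and $C\in\mathbb N$ such that, for every profile $R$ and all integers $m,s\ge1$,
\[
  \Err_{m,s}(R)\ge c\,F_{Cm,s}(R).
\]
If $m\ge16$, then Algorithm~\ref{alg} with $k=\lfloor m/16\rfloor$ shows that $\Err_{m,s}(R)\le6\,F_{\lfloor m/16\rfloor,s}(R)$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $k=C_2m$ and $\kappa=4k$. We prove that $\Err_{m,s}(R)\ge cF_{\kappa,s}(R)$. We may assume $s\le m$, because $\Err_{m,s}$ is nondecreasing in $s$ and $F_{\kappa,s}\le(\kappa/m)^2F_{\kappa,m}$. We may also assume $R_\kappa>0$, since otherwise $F_{\kappa,s}(R)=0$.

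Set $\tau=R_\kappa s^2/\kappa^3$, and let $n$ be the largest integer with $R_n\ge n\tau$. Then $n\ge\kappa$. Also $n<\dim\HH$, because $R_n>0$. By maximality,
\begin{equation}\label{eq:Fn}
  F_{\kappa,s}(R)\le R_{n+1}+(n+1)\tau\le4n\tau .
\end{equation}

\emph{Step 1: the random covariance.}
Put $a=n/(160s)$. In each cell $I$ of level $\ell$, draw $M_I=\lfloor a\,16^{-\ell}\rfloor$ independent uniform points, independently of $W$. These points $\zeta_1,\zeta_2,\dots$ are the decoys. By construction,
\begin{equation}\label{eq:MI}
  M_I+1\ge a\,\sigma_*^4/\sigma^4\qquad\text{for all }\sigma\in I .
\end{equation}
Level $\ell$ contains at most $31\,s\,a\,2^{-9\ell/4}$ decoys, each smaller than $2^{\ell+1}\sigma_*$. Summing geometric series shows that there are at most $n/4$ decoys and that $\sum_j\zeta_j^2\le5n\sigma_*^2$.

With an independent Haar unitary matrix $O$, define
\[
  A=O\big(W\oplus\diag(\zeta_j^2)\big)O^*,\qquad \alpha=\frac{R_\kappa}{64\,C_1^2k^2}.
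\]
The matrix $A$ acts on a complex space of dimension at most $k+n/4\le n/2$. We identify the underlying real space with a fixed subspace of $\HH$. Let $\A$ equal $\alpha A$ on this subspace and zero on its complement. Every eigenvalue of $\alpha A$ occurs twice in $\A$.

Suppose that $\max_i\sigma_i\le C_1\sqrt k$. The part of $\A$ coming from $W$ has rank $2k$ and trace at most $2\alpha C_1^2k^2\le R_\kappa/2$. The part coming from the decoys has trace at most $10\alpha n\sigma_*^2\le n\tau/2\le R_n/2$. Hence
\[
  t_l(\A)\le R_\kappa\ \ (l<2k),\qquad t_l(\A)\le R_n\ \ (2k\le l<n),\qquad t_l(\A)=0\ \ (l\ge n),
\]
and so $\A\in\mathcal C(R)$. Let $\mathcal G$ denote the event $\A\in\mathcal C(R)$. It depends only on the unordered set $\Sigma=\{\sigma_i\}\cup\{\zeta_j\}$, whose points are almost surely distinct.

\emph{Step 2: the error along the Wishart eigenvectors is large.}
Consider an $(m,s)$-sampler with $\err^2\le\eps^2$ on $\mathcal C(R)$. Project its outputs onto the subspace above, divide them by $\sqrt{2\alpha}$, and collect them in a complex matrix $X'$. Exact samples, rescaled in the same way, have the form $A^{1/2}Z'$ with $Z'$ standard Gaussian.

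On $\mathcal G$, we couple the two optimally, with a coupling that depends measurably on $A$ alone \cite[Corollary~5.22]{Villani}. Off $\mathcal G$, we use the independent coupling. Then $Z'$ is independent of $(W,O,\zeta)$, and $H=X'-A^{1/2}Z'$ satisfies
\begin{equation}\label{eq:budget}
  \E\big[\mathbf 1_{\mathcal G}\|H\|_F^2\big]\le s\eps^2/\alpha .
\end{equation}

Given $O$ and the decoys, either kind of query to $\A$ can be answered with one product with $W$. Proposition~\ref{prop:wishart} therefore applies to the first $k$ rows $X$ of $O^*X'$ and the first $k$ rows $Z$ of $O^*Z'$. For $\sigma\in\Sigma$, let $v_\sigma$ be a unit eigenvector of $A$ with eigenvalue $\sigma^2$. In an eigenbasis of $W$, the rows of $W^{-1}(X-W^{1/2}Z)$ are $\sigma_i^{-2}v_{\sigma_i}^*H$. Define
\[
  \Theta=\mathbf 1_{\mathcal G}\sum_{i\text{ regular}}\sigma_i^{-4}\|v_{\sigma_i}^*H\|^2 .
\]

With probability at least $1/2$, the conclusion of Proposition~\ref{prop:wishart} holds, all $\sigma_i$ lie in $[\sigma_*,C_1\sqrt k]$, and at most $s/3$ indices are irregular. On this event $\mathcal G$ holds, and the irregular rows vanish on a subspace of $\mathcal U$ of dimension greater than $s/3$. Summing over an orthonormal basis of that subspace gives $\Theta\ge\eta^2k/3$. Hence
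\begin{equation}\label{eq:lowerTheta}
  \E\Theta\ge\eta^2k/6 .
\end{equation}

\emph{Step 3: the decoys carry comparable errors.}
The conditional law of $H$, given $(W,O,\zeta)$, depends only on $A$. Given the lists $(\sigma_i)$ and $(\zeta_j)$, the eigenvectors of $A$ are Haar distributed. Consequently,
\[
  e(\sigma,\Sigma):=\E\big[\mathbf 1_{\mathcal G}\|v_\sigma^*H\|^2\,\big|\,(\sigma_i),(\zeta_j)\big]
\]
depends only on the set $\Sigma$ and the point $\sigma\in\Sigma$. It does not depend on which points are decoys.

Let $\mathcal R_{i,I}$ be the event that $\sigma_i\in I$ and $i$ is regular. The function $\Psi$ vanishes when two arguments agree. Hence, almost surely on $\mathcal R_{i,I}$, no other $\sigma_j$ lies in $I$. In particular, for fixed $I$ these events are almost surely disjoint.

Condition on $\mathcal R_{i,I}$, on all $\sigma_j$ with $j\ne i$, and on the decoys outside $I$. Then $\sigma_i$ and the $M_I$ decoys in $I$ have a joint density on $I^{M_I+1}$ that varies by a factor of at most $4$. Given the unordered set of these points, each of them is therefore $\sigma_i$ with probability at most $4/(M_I+1)$. It follows that
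\[
  (M_I+1)\,\E\big[\mathbf 1_{\mathcal R_{i,I}}\,e(\sigma_i,\Sigma)\big]
  \le4\,\E\Big[\mathbf 1_{\mathcal R_{i,I}}\sum_{\sigma\in\Sigma\cap I}e(\sigma,\Sigma)\Big].
\]
We sum over $i$ and $I$ and use~\eqref{eq:MI} and~\eqref{eq:budget}. This gives
\[
  a\,\sigma_*^4\,\E\Theta\le4\,\E\sum_{\sigma\in\Sigma}e(\sigma,\Sigma)\le4s\eps^2/\alpha .
\]
Together with~\eqref{eq:lowerTheta}, we obtain
\[
  \eps^2\ge\frac{\eta^2\,\alpha\,a\,\sigma_*^4\,k}{24\,s}\ge c\,\frac{n\,s^2R_\kappa}{k^3}\ge c\,n\tau .
\]
By~\eqref{eq:Fn}, the proof is complete.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate Theorem~\ref{thm:main} for two classes. In each case, $m(\eps,s)$ denotes the smallest $m\ge1$ for which some $(m,s)$-sampler has $\err^2\le\eps^2$ on the whole class.

\subsection{Random fields of finite smoothness}

Polynomial eigenvalue decay is typical of Mat\'ern covariances and of solution operators of elliptic equations.

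\begin{cor}\label{cor:power}
Let $\dim\HH=\infty$ and $\beta>1$, and consider all $\A$ with $\lambda_j\le j^{-\beta}$ for every $j$. With constants depending only on $\beta$, the minimax squared error is of order
\[
  \Big(\frac{\min\{s,m\}^2}{m^{\beta+2}}\Big)^{(\beta-1)/\beta}.
\]
Consequently, for $0<\eps\le1$ and $n_\eps=\eps^{-2/(\beta-1)}$,
\[
  m(\eps,s)=\Theta\Big(n_\eps^{\beta/(\beta+2)}\min\{s,n_\eps\}^{2/(\beta+2)}\Big).
\]
\end{cor}
\begin{proof}
Let $R_k=(k+1)^{1-\beta}$. Summing the eigenvalue bound shows that the class is contained in $\mathcal C(\frac\beta{\beta-1}R)$. Since $\lambda_j\le t_{\lfloor j/2\rfloor}(\A)/\lceil j/2\rceil$, the class contains $\mathcal C(2^{-\beta}R)$. With $\tau=\min\{s,k\}^2k^{-\beta-2}$, the quantity $F_{k,s}(R)$ is of order $\inf_{n\ge k}(n^{1-\beta}+n\tau)$. This is of order $\tau^{(\beta-1)/\beta}$, because $\tau^{-1/\beta}\ge k$. Now apply Theorem~\ref{thm:main}, using the zero output when $m<16$. Solving for $m$ gives the second statement.
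\end{proof}

Here $n_\eps$ is the order of the number of KL terms needed for accuracy $\eps$. For $s\le n_\eps$, the optimal cost is a weighted geometric mean of $n_\eps$ and $s$. Computing a low-rank approximation to full accuracy is thus of optimal order exactly when the number of samples is at least of order $n_\eps$.

\subsection{Covariances of bounded trace}

\begin{cor}\label{cor:trace}
There is an absolute constant $\eps_0>0$ such that, for the class $\tr(\A)\le1$ on $\R^N$, all $0<\eps\le\eps_0$ and all $s\ge1$,
\[
  m(\eps,s)=\Theta\big(\min\{N,\ (Ns^2/\eps^2)^{1/3}\}\big).
\]
On an infinite-dimensional space, no fixed number of queries achieves $\err^2\le\eps_0^2$ on this class.
\end{cor}
\begin{proof}
Take $R_k=1$ for $k<N$ and $R_k=0$ otherwise. Then $F_{k,s}(R)$ is within a factor $2$ of $\min\{1,Ns^2/k^3\}$ for $k<N$, and it vanishes for $k\ge N$. In infinite dimensions, take $R_k=1$ for all $k$, so that $F_{k,s}(R)\ge1$. Both claims follow from Theorem~\ref{thm:main}.
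\end{proof}

Hutch++ estimates the trace to relative accuracy $\eps$, at fixed failure probability, with $O(1/\eps)$ products in every dimension~\cite{MMMW}. By Corollary~\ref{cor:trace}, the samples from $N(0,\A)$ used by idealized infHutch++ cannot be generated at a dimension-free cost on this class, even to a small constant accuracy. An implementation with such a cost has to avoid them, as the truncated estimators of~\cite{BGKO} do by evaluating quadratic forms.

\section{Conclusion}

Up to absolute constant factors in the error and in the number of queries, the minimax Wasserstein error of Gaussian sampling is determined by the low-rank approximation errors of the covariance and the number of samples, through~\eqref{eq:F}. Spending half of the queries on a shared Nystr\"om approximation and the other half on separate Lanczos runs attains this error for every profile.

The results concern query counts in exact arithmetic, and we have not optimized the constants. In infinite dimensions, the upper bound uses samples from $N(0,\A^2)$. For a discretized operator these are ordinary products, and the bound is independent of the size of the discretization.

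\begin{thebibliography}{99}

\bibitem{AS} M.~Abramowitz and I.~A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem{BGKO} Z.~Bujanovi\'c, L.~Grubi\v{s}i\'c, D.~Kressner, and H.~Oli\'c. Stochastic trace estimation for positive trace-class operators. arXiv:2608.28135, 2026.

\bibitem{CHLZ} T.~Chen, C.~Huber, E.~Lin, and H.~Zaid. Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods. arXiv:2501.18717, 2025.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem{ChowSaad} E.~Chow and Y.~Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. \emph{SIAM J. Sci. Comput.}, 36, 2014.

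\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{Forrester} P.~J. Forrester. \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem{FGS} A.~Frommer, S.~G\"uttel, and M.~Schweitzer. Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.

\bibitem{KPU} D.~Kressner, D.~Persson, and A.~Uschmajew. On the randomized SVD in infinite dimensions. arXiv:2506.06882, 2025.

\bibitem{LDW} M.~Lynch-Davies and M.~Webb. Sketching outside the Hilbert space for the infinite-dimensional randomised SVD. arXiv:2610.31333, 2026.

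\bibitem{MMMW} R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff. Hutch++: optimal stochastic trace estimation. In \emph{Symposium on Simplicity in Algorithms}, 2021.

\bibitem{PBK} D.~Persson, N.~Boull\'e, and D.~Kressner. Randomized Nystr\"om approximation of non-negative self-adjoint operators. arXiv:2404.00960, 2024.

\bibitem{Pleiss} G.~Pleiss, M.~Jankowiak, D.~Eriksson, A.~Damle, and J.~R. Gardner. Fast matrix square roots with applications to Gaussian processes and Bayesian optimization. arXiv:2006.11267, 2020.

\bibitem{Simpson} D.~P. Simpson, I.~W. Turner, C.~M. Strickland, and A.~N. Pettitt. Scalable iterative methods for sampling from massive Gaussian random vectors. arXiv:1312.1476, 2013.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{vdE} J.~van den Eshof, A.~Frommer, Th.~Lippert, K.~Schilling, and H.~A. van der Vorst. Numerical methods for the QCD overlap operator. I. Sign-function and error bounds. \emph{Comput. Phys. Commun.}, 146, 2002.

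\bibitem{VY} M.~Velikanov and D.~Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992, 2022.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{ZS} H.~Zhou and T.~Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

\end{thebibliography}

\end{document}
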